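\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{procedure}[theorem]{Procedure}
\newtheorem{openproblem}[theorem]{Open problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\conv}{\mathrm{conv}\,}
\newcommand{\Hd}{\{0,1\}^d}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
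\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\;}

\begin{document}

\title{Influence and rare features: The exact minimax risk\\
for monotone functions on the strongly biased hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the estimation of a monotone function $f:\Hd\to[0,1]$ of total
$L^1$-influence at most $K$ from $n$ noisy observations, when the features are
independent and each is present with a small known probability $p$.
\citet{biau-a} bounded the minimax risk for $p=1/2$ and left the case of
degenerate marginals open. For sufficiently rare features we determine this risk
together with its constant. It equals
\[
 (1+o(1))\,\Psi\Bigl(\frac{pK}{w}\Bigr),\qquad
 w=\Bigl\lceil\frac{\log n}{\log(1/p)}\Bigr\rceil,
\]
where $\Psi(\nu e^{-\nu})=e^{-\nu}(1-e^{-\nu})$ for $0\le\nu\le\log2$, and
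$\Psi=1/4$ beyond this range. The formula holds for all $K\ge1$, provided that
$\log\log(nd)=o(\log(1/p))$, that $d\ge p^{-1-c}$ for a fixed $c>0$, and that
$\log n/\log(1/p)$ tends to infinity or to a non-integer limit above $1$. The
risk is thus a staircase in $\log n$, and there is a sharp value of $K$ beyond
which no estimator improves on the constant $1/2$. The lower bound comes from
random disjunctions of conjunctions. The upper bound rests on a multiplicative
form of the Efron--Stein decomposition, which turns the tensorization inequality
for entropy into an identity.
\end{abstract}

\section{Introduction}

\subsection{Context and motivation}

\citet{biau-a} proposed the total $L^1$-influence as a soft sparsity parameter
for monotone regression on binary features. Under the uniform design, he showed
that an influence budget $1\le K\lesssim\sqrt{\log n}$ gives a minimax risk
between $K^2/(\log n)^{3/2}$ and $K/\sqrt{\log n}$, up to constants, over a very
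wide range of dimensions.

In the applications behind this model, the features are seldom balanced. A given
deleterious variant, or a given clinical risk factor, is typically carried by a
small fraction of the population. Biau observes that his argument extends to
product measures whose marginals stay away from $0$ and $1$, and he leaves the
degenerate case for future work. The difficulty is structural. As the marginals
tend to zero, the hypercontractive constants blow up, and functions with a
bounded expected number of pivotal features present are no longer close to
juntas.

We show that the degenerate case nevertheless has an asymptotically exact
answer. One explicit family of examples gives a lower bound which, under the
assumptions stated below, cannot be improved even by a constant factor.

\subsection{The model}

Let $d\ge3$ and $0<p\le1/2$, and let $\mu$ be the law of $d$ independent
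Bernoulli$(p)$ variables. The data $\cD_n$ consist of $n$ pairs $(X_j,Y_j)$ with
\[
 Y_j=f(X_j)+\xi_j .
\]
The $X_j$ have law $\mu$, the $\xi_j$ satisfy
$\E e^{t\xi_j}\le e^{\sigma^2t^2/2}$ for all real $t$, and all these variables
are independent. Both $p$ and the fixed number $\sigma>0$ are known. Norms are
taken with respect to $\mu$.

Put $\Delta_if(x)=f(x^{i\to1})-f(x^{i\to0})$. For a monotone $f:\Hd\to[0,1]$,
the total influences are
\[
 I(f)=\sum_{i=1}^d\E[\Delta_if],\qquad
 I^{(2)}(f)=\sum_{i=1}^d\E[(\Delta_if)^2]\le I(f).
\]
As in \citet{biau-a}, $\cF_K$ is the class of such functions with $I(f)\le K$,
and $\cF_{K,B}$ is its sub-class on which $I^{(2)}(f)\le B$. The minimax risk of
a class $\cF$ is
\[
 R_n^*(\cF)=\inf_{\hat f}\,\sup\,\E\|\hat f-f\|_2^2,
\]
where the supremum is over $f\in\cF$ and over the admissible noise laws. Since
$\Var(f)\le pI(f)$, a signal of order one requires a budget of order at least
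$1/p$. We therefore let $K$ depend on $n$.

\begin{example}\label{ex:tribes}
Let $f$ be the disjunction of $N$ conjunctions, each involving $w$ features of
its own. If $p^w\to0$ and $Np^w\to\nu$, then
\[
 \frac{pI(f)}{w}=Np^w(1-p^w)^{N-1}\to\nu e^{-\nu},
 \qquad \Var(f)\to e^{-\nu}(1-e^{-\nu}).
\]
Each conjunction is satisfied by $np^w$ sample points on average.
\end{example}

\subsection{Main contributions}

We prove that Example~\ref{ex:tribes} describes the worst case exactly. If $w$
is the smallest width at which conjunctions cannot be located from the sample,
the minimax risk over $\cF_K$ is asymptotically the largest variance of such an
example within the budget. When this risk tends to zero, we also obtain the exact
risk over $\cF_{K,B}$ for $B\ge1$ and $K/B=p^{-o(1)}$, and a thresholding
estimator attains it without knowing $K$ or $B$.

These results require $p$ to be smaller than every power of $1/\log n$, the
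dimension to be neither too small nor too large, and $n$ to be away from the
steps of the staircase. They do not give the exact risk for the uniform design.

\section{Main results}

\subsection{The exact minimax risk}

The parameters $p,d,K,B$ may all depend on $n$. Define
\[
 \ell=\log(1/p),\qquad a_n=\frac{\log(n/\log d)}{\ell},\qquad
 w_n=\lceil a_n\rceil .
\]
We make the following assumptions as $n\to\infty$.
\begin{itemize}
\item[(A1)] $\ell/\log\log n\to\infty$.
\item[(A2)] $d\ge p^{-1-c_0}$ for a fixed $c_0>0$.
\item[(A3)] $a_n\to a$, where $a\in(1,\infty]$ is not an integer.
\end{itemize}
The function $\varphi(q)=-(1-q)\log(1-q)$ increases on $[0,1/2]$. We define
$\Psi$ by
\[
 \Psi(\varphi(q))=q(1-q)\quad(0\le q\le\tfrac12),\qquad
 \Psi(y)=\tfrac14\quad(y\ge\tfrac12\log2).
\]
This is the function in the abstract, with $q=1-e^{-\nu}$.

\begin{theorem}[Exact minimax risk]\label{thm:main}
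Assume \textup{(A1)--(A3)} and $\log\log d=o(\ell)$. For every sequence $K\ge1$,
\[
 R_n^*(\cF_K)=(1+o(1))\,\Psi\Bigl(\frac{pK}{w_n}\Bigr).
\]
\end{theorem}

Under these assumptions $a_n=(\log n)/\ell-o(1)$, which gives the form stated in
the abstract. For instance, take $d=n$ and $p=n^{-\alpha}$, where $0<\alpha<1$
and $1/\alpha$ is not an integer. Then
\[
 R_n^*(\cF_K)\sim\frac{Kn^{-\alpha}}{\lceil1/\alpha\rceil}
 \quad\text{for fixed }K\ge1,
 \qquad
 R_n^*(\cF_{y/p})\to\Psi\Bigl(\frac{y}{\lceil1/\alpha\rceil}\Bigr)
 \quad\text{for fixed }y>0 .
\]

The rounding in $w_n$ is a real effect. Raising the sample size from $p^{-2.1}$
to $p^{-2.9}$ leaves the leading term unchanged. For fixed $K$, raising it from
$p^{-2.9}$ to $p^{-3.1}$ multiplies the risk by $3/4$.

The theorem also locates two transitions in $K$. The risk tends to zero if and
only if $pK=o(w_n)$. It tends to $1/4$, the risk of the estimator $1/2$, if and
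only if $\liminf pK/w_n\ge(\log2)/2$.

\subsection{Adaptive estimation}

\begin{theorem}[Exact adaptive risk]\label{thm:adaptive}
Assume \textup{(A1)--(A3)}. If $1\le B\le K$, $\log(K/B)=o(\ell)$ and
$pB/w_n\to0$, then
\[
 R_n^*(\cF_{K,B})=(1+o(1))\,\frac{pB}{w_n}.
\]
This risk is attained by Procedure~\ref{proc:threshold}, which depends on
neither $K$ nor $B$.
\end{theorem}

\citet{biau-a} asks for the exact rate over $\cF_{K,B}$.
Theorem~\ref{thm:adaptive} answers the analogous question for rare features in
the stated range. It does not require $\log\log d=o(\ell)$, and it shows that a
very large dimension acts by replacing $n$ with $n/\log d$.

\subsection{Notation and organization}

The letter $C$ denotes absolute constants, and subscripts indicate any further
dependence. For $A\subseteq[d]$, the operator $\E_A$ averages over the
coordinates in $A$. Section~\ref{sec:entropy} presents the identity behind
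Theorem~\ref{thm:main} and reviews earlier work. Section~\ref{sec:fourier} proves
a spectral estimate. The upper bounds are proved in Section~\ref{sec:upper} and
the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:discussion}
discusses the remaining cases.

\section{The $L^1$-influence as an entropy budget}\label{sec:entropy}

A Fourier argument uses $pI(f)$ as a bound on $\sum_S|S|\hat f(S)^2$. The bound
it gives on the risk is linear in $K$, so it captures only the tangent to $\Psi$
at zero. To obtain the whole curve, we use the influence as a bound on entropy.
For functions $g\ge0$ and $u>0$, let
\[
 D(g,u)=\E\bigl[g\log(g/u)-g+u\bigr]\ge0 .
\]

Split the coordinates into blocks $V_1,\dots,V_M$ and write $\E_b=\E_{V_b}$. Let
$g,v,r$ be positive, with $v$ not depending on block $b$ and $\E_br=1$. Expanding
the logarithm gives
\begin{equation}\label{eq:chain}
 D(g,vr)=D(\E_bg,v)+J_b(r),\qquad
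 J_b(r):=\E\Bigl[g\log\frac{g}{r\,\E_bg}\Bigr]\ge0 .
\end{equation}
Note that $J_b(1)=D(g,\E_bg)$.

\begin{proposition}[Multiplicative Efron--Stein identity]\label{prop:identity}
Let $g>0$. Set $u^0_m=g$ for $m\ge0$, $u^b_{-1}=1$ for $b\ge0$, and
\[
 u^b_m=\E_bu^{b-1}_m\cdot\frac{u^{b-1}_{m-1}}{\E_bu^{b-1}_{m-1}}
 \qquad(1\le b\le M,\ m\ge0).
\]
Then $\displaystyle\sum_{m\ge0}D(g,u^M_m)=\sum_{b=1}^MD(g,\E_bg)$.
\end{proposition}

\begin{proof}
Since $u^b_m=g$ for $m\ge b$, all sums are finite. Apply~\eqref{eq:chain} to each
$u^{b-1}_m$ and to each $u^b_m$. The terms $D(\E_bg,\cdot)$ are the same in the
two sequences. The terms $J_b$ are shifted by one index, and one new term
$J_b(1)$ appears. Step $b$ therefore increases $\sum_mD(g,u_m)$ by exactly
$D(g,\E_bg)$.
\end{proof}

As $u_0^M=\E g$, keeping only the term $m=0$ gives the classical tensorization of
entropy. The other terms say more: some $u_m^M$ with $m<w$ approximates $g$ with
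a loss at most $1/w$ times the tensorization bound.

For a monotone Boolean $f$ and $g=1-f$, this bound is at most $pI(f)$. We will
show that a regularized version of $u_m^M$ can be described by roughly $p^{-m}$
bits, so that it can be learned when $m<w_n$. The next lemma converts entropy
back into squared error.

\begin{lemma}\label{lem:psi}
The function $\Psi$ is nondecreasing and concave, with $\Psi'(0)=1$. Moreover,
$q(1-q)\le\Psi(\varphi(q))$ for all $q\in[0,1]$.
\end{lemma}

\begin{proof}
On $[0,1/2]$ we have $\Psi'(\varphi(q))=(1-2q)/(1+\log(1-q))$, which goes from
$1$ to $0$. Its derivative has the sign of $2\log t-t<0$, where $t=1/(1-q)$. For
the last claim, the function $q\mapsto\varphi(1-q)-\varphi(q)$ is concave on
$[0,1/2]$ and vanishes at both ends. Hence $\varphi(q)\ge\varphi(1-q)$ for
$q\ge1/2$.
\end{proof}

\step{Related work.}

\smallskip
\emph{Regression on the hypercube.} In a sequel, \citet{biau-b} finds the rate
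over Fourier--Sobolev ellipsoids, and the rate $B/\log n$ for monotone functions
of $\Theta(\log n)$ active coordinates. Both of his papers concern the uniform
design and work up to constants. His resolvable degree counts all interactions
among the $d$ coordinates, whereas $w_n$ is governed by the frequency $p^w$ of a
single interaction.

\smallskip
\emph{Small influence under a small bias.} Boolean functions with bounded $pI(f)$
were described by \citet{friedgut}, by Bourgain in the appendix to that paper,
and by \citet{hatami}. For their approximation by DNFs of bounded width, see
\citet{liu} and \citet{filmus}. These theorems bound the complexity needed for a
given error, but do not identify the exact trade-off between the two. The profile
$\varphi$ is the one behind the threshold bound of \citet{bt}.

\smallskip
\emph{Fourier entropy.} \citet{kklms} proved that the spectrum of a balanced
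Boolean function of influence $K$ on the uniform cube concentrates on
$2^{O(K\log K)}$ characters. \citet{kms} formulated the biased entropy--influence
conjecture, with the scaling $p\log(1/p)$. Section~\ref{sec:fourier} adapts the
random partitions of Kelman et al.\ to the biased cube, using a square function
in the manner of Bourgain's appendix.

\smallskip
\emph{Other ingredients.} Random disjunctions of conjunctions were used by
\citet{talagrand}, and for learning lower bounds by \citet{bbl}. Soft
thresholding is as in \citet{dj}. Linearized around a constant,
Proposition~\ref{prop:identity} becomes an identity for the degree truncations of
the decomposition of \citet{es}, whose recursion has the form of the sparse grid
rule of \citet{smolyak}. We do not know a reference for the multiplicative
version.

\section{Fourier analysis and spectral concentration}\label{sec:fourier}

\subsection{Fourier expansion on the biased hypercube}

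We refer to \citet[Chapter~8]{odonnell}. The functions
$\chi_S=\prod_{i\in S}\chi_i$, with $\chi_i=(x_i-p)/\sqrt{p(1-p)}$, form an
orthonormal basis of $L^2(\mu)$. Write $\hat f(S)=\E[f\chi_S]$. If $f$ has values
in $[0,1]$, then
\begin{equation}\label{eq:basic}
 \sum_S|S|\hat f(S)^2=p(1-p)I^{(2)}(f),\qquad
 \chi_S^2\le p^{-|S|},\qquad \hat f(S)^2\le(4p)^{|S|}.
\end{equation}
The noise operator $T_\rho$ multiplies $\hat f(S)$ by $\rho^{|S|}$. Equivalently,
$T_\rho f(x)=\E f(y)$, where the $y_i$ are independent Bernoulli variables with
means $\rho x_i+(1-\rho)p$. It satisfies $\Delta_iT_\rho=\rho T_\rho\Delta_i$.

\subsection{The weight of the small coefficients}

\begin{proposition}[Spectral concentration]\label{prop:spectral}
Let $f\in\cF_{K,B}$ with $0<B\le K$, and let $L\ge2$. Let $\cS$ be the family of
nonempty sets $S$ such that $\hat f(S)^2\le e^{-L}$ or $p^{|S|}\le e^{-L}$. If
$w\ge1$ is an integer and $\gamma:=\min\{\ell,\,L-(w-1)\ell\}>0$, then
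\[
 \sum_{S\in\cS}\hat f(S)^2\le
 \frac{pB}{w}\Bigl(1+\frac{C\log(LK/B)}{\gamma}\Bigr).
\]
\end{proposition}

\begin{proof}
Put $\tau=e^{-L}$ and $\eta(t)=-t\log(t+\tau)$, so that $0\le-\eta''(t)\le1/t$.
For a function $g$ and $S\subseteq A\subseteq[d]$, write
\[
 g_{A,S}=\sum_{T:\,T\cap A=S}\hat g(T)\chi_T,\qquad
 \cE_A(g)=\sum_T|T\cap A|\,\hat g(T)^2 .
\]
Let $h=1+T_\rho f$ with $\rho=e^{-1/L}$, and define
\[
 H(A)=\sum_{S\subseteq A}\E\,\eta(h_{A,S}^2)-\E\,\eta(h^2).
\]

\step{Step 1: A square function estimate.}
We claim that, for every $g$ and $A$,
\begin{equation}\label{eq:square}
 \Bigl|\E\,\eta(g^2)-\E\,\eta\Bigl(\sum_{S\subseteq A}g_{A,S}^2\Bigr)\Bigr|
 \le6\,\cE_A(g).
\end{equation}
For Euclidean vectors $v\ne0$ and $z$, put $s=|v|^2+|z|^2$ and
$y=2\langle v,z\rangle$. The bound on $\eta''$ gives
\[
 |\eta(s+y)-\eta(s)-\eta'(s)y|\le\frac{y^2}{s}\le4|z|^2,\qquad
 |\eta'(s)-\eta'(|v|^2)|\le\log\Bigl(1+\frac{|z|^2}{|v|^2}\Bigr)
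 \le\frac{|z|}{|v|}.
\]
Hence $|\eta(|v+z|^2)-\eta(s)-\eta'(|v|^2)y|\le6|z|^2$, which also holds for
$v=0$.

Now add the coordinates of $A$ one at a time. When $i$ is added to $A'$, take
$v=(\E_{\{i\}}g_{A',S})_{S\subseteq A'}$ and $v+z=(g_{A',S})_{S\subseteq A'}$.
The sum of squares changes from $|v+z|^2$ to $s$. The term $\eta'(|v|^2)y$ has
mean zero, and $\E|z|^2=\cE_{\{i\}}(g)$. This proves~\eqref{eq:square}.

\step{Step 2: Approximate subadditivity.}
Let $A$ and $A'$ be disjoint. At a fixed point $x$, consider the array
$P_{S,S'}=h_{A\cup A',S\cup S'}^2$, indexed by $S\subseteq A$ and
$S'\subseteq A'$. Denote its row sums by $r_S$, its column sums by $c_{S'}$ and
its total by $s$. Dropping the indices and using $r+c\le P+s$, we get
\begin{align*}
 \sum\eta(P)+\eta(s)-\sum\eta(r)-\sum\eta(c)
 &=\sum P\log\frac{(r+\tau)(c+\tau)}{(P+\tau)(s+\tau)}
 \le\sum P\log_+\frac{rc}{Ps}\\
 &\le\sum\Bigl(\frac{rc}s-P\Bigr)_+=\sum\Bigl(P-\frac{rc}s\Bigr)_+
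 \le2(s-P_{\emptyset,\emptyset}).
\end{align*}
The last step uses $r_\emptyset c_\emptyset\ge P_{\emptyset,\emptyset}^2$. The
right side has mean at most $2\cE_{A\cup A'}(h)$. Apply~\eqref{eq:square} to $h$
with the set $A\cup A'$, to each $h_{A,S}$ with $A'$, and to each $h_{A',S'}$
with $A$. This gives
\begin{equation}\label{eq:subadd}
 H(A\cup A')\le H(A)+H(A')+14\,\cE_{A\cup A'}(h).
\end{equation}

\step{Step 3: A random partition.}
Let $M\in[L^2,2L^2]$ be a power of two. Assign the coordinates independently and
uniformly to blocks $V_1,\dots,V_M$. Iterating~\eqref{eq:subadd} along a binary
tree yields
\[
 H([d])\le\sum_bH(V_b)+14\,pB\log_2M .
\]
The function $h$ takes values in $[1,2]$, where $t\mapsto\eta(t^2)$ has a bounded
second derivative. Thus
$|\E\eta(h_{A,\emptyset}^2)-\E\eta(h^2)|\le C\cE_A(h)$ for every $A$. This
accounts for the terms $S=\emptyset$ on both sides, at a total cost of $CpB$.

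For the terms of $\sum_bH(V_b)$ with $|S|\ge2$, use $\eta(t)\le Lt$. A set $T$
meets on average at most $|T|^2/M$ blocks in two or more points. The average
contribution of these terms is therefore at most
\[
 \frac LM\sum_T|T|^2\hat h(T)^2\le\frac{L^2}{M}\,pB\le pB .
\]

For the terms with $S=\{i\}$, use $\eta(t^2)\le2t^2\log(K/B)+2|t|B/K$. The
functions $h_{V_b,\{i\}}=(x_i-p)\E_b\Delta_ih$ have squared $L^2$ norms summing
to at most $pB$, and $L^1$ norms summing to at most $2pK$. They contribute at
most $2pB\log(K/B)+4pB$. Averaging over the partition, we conclude that
\begin{equation}\label{eq:entropy}
 \sum_{S\ne\emptyset}\E\,\eta\bigl(\hat h(S)^2\chi_S^2\bigr)\le CpB\log(LK/B).
\end{equation}

\step{Step 4: Conclusion.}
By~\eqref{eq:basic}, each term of~\eqref{eq:entropy} is at least
$-2|S|\hat h(S)^2$. If $\hat f(S)^2\le\tau$, it is also at least
$(L-|S|\ell-\log2)\hat h(S)^2$. Moreover $\hat h(S)^2\ge e^{-3}\hat f(S)^2$ when
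$|S|\ell\le L$. Consequently
\[
 \sum_{S\in\cS}(L-|S|\ell)_+\,\hat f(S)^2\le CpB\log(LK/B).
\]
As $|S|$ is an integer, $w\le|S|+(L-|S|\ell)_+/\gamma$. Multiply this inequality
by $\hat f(S)^2/w$ and sum over $\cS$.
\end{proof}

\section{Proof of the upper bounds}\label{sec:upper}

\subsection{The thresholding estimator}\label{ssec:threshold}

\begin{procedure}[Soft thresholding]\label{proc:threshold}
Set $t=4(\log n)(\log d)/n$ and $\lambda=C_\sigma\sqrt t$, where $C_\sigma\ge1$
is a sufficiently large constant. For every $S$ with $p^{|S|}\ge t$, compute
$\tilde f(S)=n^{-1}\sum_jY_j\chi_S(X_j)$. Let $\hat f_n$ be the truncation to
$[0,1]$ of
\[
 \sum_{S:\,p^{|S|}\ge t}\mathrm{sign}\bigl(\tilde f(S)\bigr)
 \bigl(|\tilde f(S)|-\lambda\bigr)_+\,\chi_S .
\]
\end{procedure}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:adaptive}]
At most $(d+1)^{\log_2n}$ sets are examined. For each of them and each integer
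$k\ge2$, we have $\E|Y\chi_S(X)|^k\le k!\,(C(1+\sigma))^k\,t^{-(k-2)/2}$. By
Bernstein's inequality, $|\tilde f(S)-\hat f(S)|>\lambda$ has probability at most
$2e^{-nt}$. Outside an event of probability $2/n^2$, no such deviation occurs,
and every examined coefficient is then estimated with error at most
$\min(|\hat f(S)|,2\lambda)$.

Define $L$ by $e^{-L}=4\lambda^2\log^2n$. The sets that are not examined belong
to the family $\cS$ of Proposition~\ref{prop:spectral}. A nonempty set outside
$\cS$ has squared error at most $4\lambda^2\le\hat f(S)^2/\log^2n$. Hence, if
$L\ge2$ and $\gamma>0$,
\begin{equation}\label{eq:risk}
 \E\|\hat f_n-f\|_2^2\le
 \frac{pB}{w}\Bigl(1+\frac{C\log(LK/B)}{\gamma}\Bigr)
 +\frac{pB}{\log^2n}+4\lambda^2+\frac2{n^2}.
\end{equation}

By (A1), $L=(a_n-o(1))\ell$. Take $w=\lceil a\rceil$ if $a<\infty$, and
$w=\lfloor L/\ell\rfloor$ otherwise. In both cases $w\sim w_n$ and $\gamma/\ell$
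stays bounded away from zero, while $\log(LK/B)=o(\ell)$. The first term is thus
$(1+o(1))pB/w_n$. The other terms are negligible, because $w_n=O(\log n)$,
$B\ge1$, and $\lambda^2=O(p^{a_n}\log n)=o(p/\log n)$ by (A1) and (A3).
\end{proof}

\subsection{Approximation in entropy}

We now regularize the recursion of Proposition~\ref{prop:identity} so that its
output lies in a small class. Size is measured by the Gaussian width
$W(\cU)=\E\sup_{u\in\cU}Z(u)$, where $Z$ is the isonormal process on $L^2(\mu)$.
We use four standard facts \citep[Chapters~5 and~7]{vershynin}.
\begin{itemize}
\item Taking the convex hull does not change $W$.
\item A $c$-Lipschitz map multiplies $W$ by at most $c$ (Sudakov--Fernique).
\item A union of $N$ subsets of the unit ball has width at most the largest of
their widths plus $\sqrt{2\log N}$ (Gaussian concentration).
\item $\cU$ contains a $\delta$-net of log-cardinality at most
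$CW(\cU)^2/\delta^2$ (Sudakov).
\end{itemize}

Fix $\varepsilon\in(0,1/6)$. Let $\Phi(t)=t\log t-t+1$ on
$[\varepsilon,1/\varepsilon]$, and extend it quadratically on both sides to a
$C^2$ function on the real line. Then $\varepsilon\le\Phi''\le1/\varepsilon$. For
functions on a finite probability space, put
\[
 D_\Phi(g,u)=\E\bigl[\Phi(g)-\Phi(u)-\Phi'(u)(g-u)\bigr].
\]
This equals $D(g,u)$ when $g$ and $u$ take values in
$[\varepsilon,1/\varepsilon]$. For a nonempty compact convex set $\cC$, let
$\Pi_\cC u$ be the minimizer of $D_\Phi(\cdot,u)$ over $\cC$.

\begin{lemma}\label{lem:proj}
For all $g,u,u'$,
\begin{align}
 D_\Phi(g,\Pi_\cC u)&\le D_\Phi(g,u)+\frac{\dist(g,\cC)^2}{2\varepsilon^3},
 \label{eq:regret}\\
 \varepsilon\|\Pi_\cC u-\Pi_\cC u'\|_2^2
 &\le\bigl\langle\Phi'(u)-\Phi'(u'),\,\Pi_\cC u-\Pi_\cC u'\bigr\rangle .
 \label{eq:stable}
\end{align}
In particular, $\Pi_\cC$ is $\varepsilon^{-2}$-Lipschitz in $L^2$.
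\end{lemma}

\begin{proof}
Let $v=\Pi_\cC u$. Optimality gives $\langle\Phi'(u)-\Phi'(v),c-v\rangle\le0$ for
all $c\in\cC$. Taking $c$ nearest to $g$, we obtain
\begin{align*}
 D_\Phi(g,v)-D_\Phi(g,u)&=\langle\Phi'(u)-\Phi'(v),g-v\rangle-D_\Phi(v,u)\\
 &\le\varepsilon^{-1}\|u-v\|_2\,\dist(g,\cC)-\tfrac\varepsilon2\|u-v\|_2^2 .
\end{align*}
Maximizing over $\|u-v\|_2$ proves~\eqref{eq:regret}. For~\eqref{eq:stable}, add
the optimality conditions for $u$ and $u'$, and use $\Phi''\ge\varepsilon$.
\end{proof}

\begin{proposition}\label{prop:class}
Let $w\ge2$ be an integer, and let $p\le c_\varepsilon w^{-3}$ for a sufficiently
small $c_\varepsilon>0$. There is a random class $\cU$ of functions
$\Hd\to[\varepsilon,1]$ which always satisfies
\[
 W(\cU)^2\le\Bigl(\frac{C_\varepsilon w^{20}\log d}{p}\Bigr)^{w-1},
\]
and such that, for every monotone Boolean $f$ with $pI(f)\le w$,
\[
 \E\inf_{u\in\cU}D(1-f,u)\le\frac{pI(f)}{w}+C\varepsilon\log(1/\varepsilon).
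\]
\end{proposition}

\begin{proof}
Set
\[
 k=w/\varepsilon,\qquad M=\lceil w^2\varepsilon^{-7}\rceil,\qquad
 \theta=\frac{k}{\varepsilon^2M},\qquad\delta=\frac{\varepsilon^3}{M},
\]
and choose $c_\varepsilon$ so that $pkM\le\varepsilon^{12}$. Assign the
coordinates independently and uniformly to blocks $V_1,\dots,V_M$. This partition
is the only source of randomness in $\cU$.

\step{Step 1: The classes.}
Define two convex sets of functions of block $b$:
\begin{align*}
 \cA_b&=\Bigl\{1+\sum_{i\in V_b}c_i\chi_i:\ \sum_i|c_i|\le M/\sqrt p\Bigr\},\\
 \cC_b&=\bigl\{r:\ \varepsilon\le r\le1/\varepsilon,\ \E r=1,\
 \Var(r)\le\theta\bigr\}.
\end{align*}
Let $\Gamma_b=\Pi_{\cC_b}\circ\Pi_{\cA_b}$. It acts on a function of several
blocks separately for each value of the coordinates outside $V_b$.

For $0\le m<w$ we construct classes $\cU_{b,m}$ of functions of the first $b$
blocks. Let $\cU_{0,m}$ be the set of constants in $[\varepsilon,1]$. For
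$b\ge1$, let $\cV_{b,m}$ consist of the functions $v(x,y)$, with $y$ in block $b$
and $x$ in the earlier blocks, all of whose sections $v(\cdot,y)$ lie in
$\cU_{b-1,m}$. Let $\cN_{b,m}$ be a maximal $\delta$-separated subset of
\[
 \{\Gamma_b(v/\E_bv):v\in\cV_{b,m}\},
\]
and let $\cN_{b,-1}=\{1\}$. With $[\,\cdot\,]$ denoting truncation to
$[\varepsilon,1]$, put
\[
 \cU_{b,m}=\bigl\{[\bar v\,r]:\ \bar v\in\conv\cU_{b-1,m},\
 r\in\cN_{b,m-1}\bigr\},
 \qquad\cU=\bigcup_{m<w}\cU_{M,m}.
\]

\step{Step 2: The width.}
We first bound $|\cN_{b,m}|$. To each of its elements $r=\Gamma_b(v/\E_bv)$,
attach $h=\log(v/\E_bv)$ and $\alpha=\Pi_{\cA_b}e^h$. The sections of $h$ belong
to
\[
 \cH=\{\log u-\log\bar v:\ u\in\cU_{b-1,m},\ \bar v\in\conv\cU_{b-1,m}\}.
\]
The functions in $\cH$ are bounded by $\log(1/\varepsilon)$, and
$W(\cH)\le2W(\cU_{b-1,m})/\varepsilon$. Let $\delta'=\varepsilon^3\delta/4$, and
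take a $\delta'$-net $\cH'\subseteq\cH$ of minimal size. Replace each section of
$h$ by a nearest element of $\cH'$, and call the result $\tilde h$.

Draw $N_0$ independent points $y_j$ in block $b$, and set
\[
 e(\tilde h)=\E_x\max_{i\in V_b}\Bigl|\frac1{N_0}\sum_j\tilde h(x,y_j)\chi_i(y_j)
 -\E_b[\tilde h\chi_i](x)\Bigr| .
\]
If $N_0\ge(\log d)/p$, Bernstein's inequality and a union bound show that
$e(\tilde h)$ has mean at most $C_\varepsilon\sqrt{(\log d)/N_0}$. With a
suitable $N_0\le C_\varepsilon w^{12}(\log d)/p$, we therefore have
$e(\tilde h)\le\delta'^2\sqrt p/(4M)$ with probability at least $1/2$. Fix points
$y_j$ for which this holds for at least half of the elements of $\cN_{b,m}$.

Suppose that two of these elements, $r_1$ and $r_2$, have the same sections
$\tilde h(\cdot,y_j)$ for all $j$. By~\eqref{eq:stable} and the $\ell_1$
constraint in $\cA_b$,
\begin{align*}
 \varepsilon\|\alpha_1-\alpha_2\|_2^2
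 \le\langle h_1-h_2,\alpha_1-\alpha_2\rangle
 &\le2\delta'\|\alpha_1-\alpha_2\|_2
 +\frac{2M}{\sqrt p}\bigl(e(\tilde h_1)+e(\tilde h_2)\bigr)\\
 &\le2\delta'\|\alpha_1-\alpha_2\|_2+\delta'^2 .
\end{align*}
Thus $\|\alpha_1-\alpha_2\|_2\le3\delta'/\varepsilon$ and
$\|r_1-r_2\|_2\le3\delta'/\varepsilon^3<\delta$, which forces $r_1=r_2$. It
follows that $|\cN_{b,m}|\le2|\cH'|^{N_0}$. Writing
$\omega_{b,m}=1+W(\cU_{b,m})$ and applying Sudakov's inequality, we get
\[
 \sqrt{2\log|\cN_{b,m}|}\le Q\,\omega_{b-1,m},\qquad
 Q^2=C_\varepsilon w^{16}(\log d)/p .
\]

For a fixed $r\in\cN_{b,m-1}$, the map $\bar v\mapsto[\bar vr]$ is
$\sqrt{1+\theta}$-Lipschitz, since $\E_br^2\le1+\theta$ pointwise. With
$\omega_{b,-1}=0$, this gives
\[
 \omega_{b,m}\le\sqrt{1+\theta}\;\omega_{b-1,m}+Q\,\omega_{b-1,m-1}.
\]
By induction, $\omega_{b,m}\le2(1+\theta)^{b/2}(1+bQ)^m$. As
$(1+\theta)^M\le e^{w/\varepsilon^3}$ and $w\ge2$, the bound on $W(\cU)$ follows.

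\step{Step 3: Smoothing the target.}
Let $g_0=1-f$, $\rho=1-1/k$ and $g=\varepsilon+(1-\varepsilon)T_\rho g_0$. This
function has three properties. First, as $g_0$ is Boolean,
\begin{equation}\label{eq:close}
 \|g-g_0\|_1\le\varepsilon+2\sum_S(1-\rho^{|S|})\hat g_0(S)^2\le3\varepsilon .
\end{equation}
Second, the tensorization of entropy within each block and the joint convexity of
$D$ give
\begin{equation}\label{eq:budget}
 \sum_bD(g,\E_bg)\le\sum_iD(g,\E_{\{i\}}g)\le\sum_iD(g_0,\E_{\{i\}}g_0)
 =\varphi(p)I(f)\le pI(f).
\end{equation}
Here we used that $T_\rho$ preserves $\mu$ and commutes with $\E_{\{i\}}$, with
the convention $0\log(0/0)=0$.

Third, the functions $s_i=p(1-p)(\Delta_ig)^2$ satisfy, at every point,
\begin{equation}\label{eq:gradient}
 s_i\le p,\qquad\sum_is_i\le k .
\end{equation}
For the second inequality, apply Bessel's inequality to $g_0$ under the product
measure with means $\pi_i=\rho x_i+(1-\rho)p$. It gives
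$\sum_i\pi_i(1-\pi_i)(T_\rho\Delta_ig_0(x))^2\le1$, and
$\pi_i(1-\pi_i)\ge p(1-p)/k$ by concavity.

Regard $r_b^*=g/\E_bg$ as a function of block $b$, and let $e_b$ be the mean of
$\dist(r_b^*,\cA_b)^2+\dist(r_b^*,\cC_b)^2$ over the other coordinates. We claim
that, on average over the partition,
\begin{equation}\label{eq:errors}
 \sum_be_b\le3\varepsilon^4 .
\end{equation}

In $\cA_b$, approximate $r_b^*$ by its affine part if that part belongs to
$\cA_b$, and by $1$ otherwise. The discarded terms of degree at least two cost on
average at most
\[
 \frac{1}{\varepsilon^2M}\sum_S|S|^2\hat g(S)^2\le\frac{kw}{\varepsilon^2M}
 \le\varepsilon^4 .
\]
The expected $\ell_1$ norms of the linear coefficients, summed over $b$, are at
most $\sqrt p\,I(f)/\varepsilon\le k/\sqrt p$. By Markov's inequality, the second
case has total probability at most $k/M$, and so costs at most
$\varepsilon^{-2}k/M\le\varepsilon^4$.

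For $\cC_b$, shrink $r_b^*$ towards $1$. By the Efron--Stein and Jensen
inequalities,
\[
 \dist(r_b^*,\cC_b)^2\le(\Var_b\,r_b^*-\theta)_+
 \le\varepsilon^{-2}\,\E_b\Bigl(\sum_{i\in V_b}s_i-\frac kM\Bigr)_+ .
\]
At a fixed point, \eqref{eq:gradient} shows that $\sum_{i\in V_b}s_i$ has mean at
most $k/M$ and variance at most $pk/M$ over the partition. The total cost is at
most $\varepsilon^{-2}\sqrt{pkM}\le\varepsilon^4$. This proves~\eqref{eq:errors}.

\step{Step 4: The recursion.}
We construct functions $u_m^b$ on $\Hd$ which belong to $\cU_{b,m}$ once the
blocks after $b$ are fixed. Start from $u^0_m=g$. At step $b$, for each value of
the later blocks, $u_m^{b-1}$ belongs to $\cV_{b,m}$. Choose $r_m\in\cN_{b,m}$
within distance $\delta$ of $\Gamma_b(u_m^{b-1}/\E_bu_m^{b-1})$, and set
\[
 u^b_m=\bigl[\E_bu^{b-1}_m\cdot r_{m-1}\bigr],\qquad r_{-1}=1 .
\]

If $\E_br=1$ and $r$ takes values in $[\varepsilon,1/\varepsilon]$, then $J_b(r)$
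is the mean of $(\E_bg)\,D_\Phi(r_b^*,r)$, the divergence being computed in block
$b$. On such functions $J_b$ is $\varepsilon^{-1}$-Lipschitz. Two applications
of~\eqref{eq:regret} therefore give
\[
 J_b(r_m)\le J_b\bigl(u_m^{b-1}/\E_bu_m^{b-1}\bigr)
 +\frac{e_b}{2\varepsilon^3}+\frac\delta\varepsilon .
\]
Truncation does not increase $D(g,\cdot)$, since $\varepsilon\le g\le1$.
Using~\eqref{eq:chain} as in Proposition~\ref{prop:identity}, together with
$J_b\ge0$, we find
\[
 \sum_{m<w}D(g,u_m^b)\le\sum_{m<w}D(g,u_m^{b-1})+D(g,\E_bg)
 +w\Bigl(\frac{e_b}{2\varepsilon^3}+\frac\delta\varepsilon\Bigr).
\]
Sum over $b$ and divide by $w$. By~\eqref{eq:budget} and~\eqref{eq:errors},
\[
 \E\min_{m<w}D(g,u_m^M)\le\frac{pI(f)}{w}+3\varepsilon .
\]

It remains to return to $g_0$. For $\varepsilon\le u\le1$,
\[
 D(g_0,u)-D(g,u)=\E[-g\log g]+\E[(g-g_0)(1+\log u)].
\]
The quantity $-g\log g$ is at most the binary entropy of $|g-g_0|$. By
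\eqref{eq:close} and Jensen's inequality, both terms are at most
$C\varepsilon\log(1/\varepsilon)$.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}\label{ssec:final}

By passing to subsequences, we may assume that $pK/w_n\to y\in[0,\infty]$. If
$y=0$, Theorem~\ref{thm:main} is the case $B=K$ of Theorem~\ref{thm:adaptive},
because $\Psi'(0)=1$. Assume therefore that $y>0$. An additive error $o(1)$ is
now sufficient.

Take $w=\lceil a\rceil$ if $a<\infty$, and $w=\lfloor(1-\varepsilon)a_n\rfloor$
otherwise. By (A1), Proposition~\ref{prop:class} applies for large $n$. Choose an
$\varepsilon^2$-net of $\cU$ of minimal size, and round the values of its
elements to a grid of mesh at most $\varepsilon^2$ in $[\varepsilon,1]$. These
two operations increase $\inf_uD(1-f,u)$ by at most $2\varepsilon$. Let $\cG_0$
be the set of all compositions $\psi\circ u$, where $u$ is a rounded element and
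$\psi$ takes values in $\varepsilon\mathbb Z\cap[0,1]$.

Let $f$ be monotone and Boolean, and put $q=\E[f\mid u]$. On each level set of
$u$, the constant that minimizes $D(1-f,\cdot)$ is $1-q$. Hence
$D(1-f,u)\ge\E\varphi(q)$, and Lemma~\ref{lem:psi} gives
\[
 \|f-q\|_2^2=\E[q(1-q)]\le\Psi\bigl(\E\varphi(q)\bigr)
 \le\Psi\bigl(D(1-f,u)\bigr).
\]
Since $\Psi$ is concave and $1$-Lipschitz, it follows that
\begin{equation}\label{eq:boolean}
 \E\min_{G\in\cG_0}\|f-G\|_2^2\le
 \Psi\bigl(pI(f)/w\bigr)+C\varepsilon\log(1/\varepsilon).
\end{equation}
If $pI(f)>w$, this holds by taking for $G$ a constant close to $1/2$.

Now let $f\in\cF_K$ and $N=\lceil1/\varepsilon\rceil$. For $U\in[0,1]$, the
monotone Boolean functions $f_j=\mathbf 1\{f>(j-1+U)/N\}$, $1\le j\le N$, have an
average that is within $\varepsilon$ of $f$ at every point. The integral of
$N^{-1}\sum_jI(f_j)$ over $U$ equals $I(f)$, so we can choose $U$ with
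$N^{-1}\sum_jI(f_j)\le K$. Let $\cG$ be the set of averages of $N$ elements of
$\cG_0$. By~\eqref{eq:boolean} and Jensen's inequality,
\[
 \E\min_{G\in\cG}\|f-G\|_2^2\le\Psi(pK/w)+C\varepsilon\log(1/\varepsilon).
\]

As $\log w+\log\log d=o(\ell)$, there is a constant $c>0$ such that
\[
 \log|\cG|\le C_\varepsilon\bigl(1+W(\cU)^2\bigr)
 \le e^{(1+o(1))(w-1)\ell}\le n^{1-c}.
\]
The variables $G(X)^2-2YG(X)$ are uniformly sub-Gaussian. By a union bound, the
least squares estimator over $\cG$ has risk at most
$\min_\cG\|f-G\|_2^2+C_\sigma\sqrt{\log|\cG|/n}$. Averaging it over the random
partition gives a nonrandomized estimator whose risk is no larger than the
average risk. Finally, $\Psi(pK/w)\le(w_n/w)\Psi(pK/w_n)$ by concavity. Let
$n\to\infty$ and then $\varepsilon\to0$.\qed

\section{Proof of the lower bounds}\label{sec:lower}

\subsection{The construction}

Take the noise to be $N(0,\sigma^2)$. Fix $w$ disjoint groups of
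$s=\lfloor d/w\rfloor$ coordinates. A \emph{transversal} is a set with one
element in each group. Draw independent uniform transversals $S_1,\dots,S_N$,
write $x_S=\prod_{i\in S}x_i$, and define the random monotone Boolean function
\[
 F(x)=1-\prod_{j=1}^N(1-x_{S_j}).
\]
Set
\[
 \nu=Np^w,\qquad q=1-(1-p^w)^N,\qquad
 \kappa=\Bigl(1+\frac1{sp}\Bigr)^w-1,\qquad
 \zeta=\kappa^{1/4}+\frac{np^w/\sigma^2+2}{\log(1/\kappa)},
\]
and assume that $\kappa<1$.

\begin{proposition}\label{prop:bayes}
Every estimator $G$ satisfies $\E\|G-F\|_2^2\ge q(1-q)-3\nu\zeta$. Moreover,
$\E\,\mu(F=0)\le1-q+\nu\zeta$.
\end{proposition}

\begin{proof}
We may assume that $0\le G\le1$.

\step{Step 1: A random conjunction is nearly uncorrelated with a fixed function.}
Let $g:\Hd\to[0,1]$, let $S$ be a uniform transversal, and let $S_A$ be its part
in the groups indexed by $A\subseteq[w]$. Then
\[
 \beta(g,S):=\E[g\mid x_S=1]-\E g
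 =\sum_{A\ne\emptyset}\hat g(S_A)\Bigl(\frac{1-p}p\Bigr)^{|A|/2}.
\]
By the Cauchy--Schwarz inequality,
$\beta(g,S)^2\le\kappa\sum_{A\ne\emptyset}s^{|A|}\hat g(S_A)^2$. The mean of the
right side is at most $\kappa\Var(g)\le\kappa$. Thus $|\beta(g,S)|>\kappa^{1/4}$
has probability at most $\kappa^{1/2}$.

\step{Step 2: The data say little about each conjunction.}
Put $G_j=G\prod_{i\le j}(1-x_{S_i})$. The function $G_{j-1}$ is determined by
$(\cD_n,S_1,\dots,S_{j-1})$. The mutual information between this tuple and $S_j$
is at most the mutual information between $\cD_n$ and $S_j$ given all the other
transversals. Removing the $j$-th conjunction changes $F$ on a set of measure at
most $p^w$. Comparing with the law of the data after this removal bounds the
information by $np^w/(2\sigma^2)$.

By the data processing inequality, any event $E$ satisfies
$P(E)\le(\mathrm{KL}(P\|P')+\log2)/\log(1/P'(E))$. Apply this to the joint law of
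the tuple and $S_j$, the product of their marginals, and the event of Step~1.
Since $|\beta|\le1$, we get
\[
 \E|\beta(G_{j-1},S_j)|\le\zeta .
\]

\step{Step 3: Adding the conjunctions one by one.}
Let $m_j=\E\int G_j\,d\mu$. Then
\[
 m_j=(1-p^w)m_{j-1}-p^w\,\E\beta(G_{j-1},S_j),
\]
so that $|m_N-(1-q)m_0|\le\nu\zeta$. Equivalently,
$|\E\langle G,F\rangle-qm_0|\le\nu\zeta$. The case $G=1$ gives the second claim
and $\E\|F\|_2^2\ge q-\nu\zeta$. Therefore
\[
 \E\|G-F\|_2^2\ge m_0^2-2qm_0+q-3\nu\zeta\ge q(1-q)-3\nu\zeta .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:influence}
We always have $pI(F)\le w\nu$. In addition, $pI(F)\le w\nu(1-q+Z)$ for a random
variable $Z\ge0$ with $\E Z\le\nu\zeta+p^w+\nu w/s$.
\end{proposition}

\begin{proof}
The quantity $pI(F)$ is the mean number of pivotal coordinates equal to $1$. Such
a coordinate belongs to every satisfied conjunction. If there is one, then some
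$S_j$ is satisfied, no conjunction disjoint from $S_j$ is satisfied, and there
are at most $w$ such coordinates. By independence,
\[
 pI(F)\le wp^w\sum_j\mu\bigl(x_{S_i}=0\text{ for all $i$ with }
 S_i\cap S_j=\emptyset\bigr).
\]
This proves the first claim. The $j$-th probability is at most
$\mu(F=0)+p^wN_j$, where $N_j=|\{i:S_i\cap S_j\ne\emptyset\}|$ has mean at most
$1+Nw/s$. Take
\[
 Z=\mu(F=0)-(1-q)+\frac{p^w}{N}\sum_jN_j .
\]
Harris's inequality gives $\mu(F=0)\ge1-q$, so $Z\ge0$. The bound on $\E Z$
follows from Proposition~\ref{prop:bayes}.
\end{proof}

\subsection{Proofs of the lower bounds in Theorems~\ref{thm:main}
and~\ref{thm:adaptive}}

Take $w=\lceil a\rceil$ if $a<\infty$, and $w=w_n+1$ otherwise. Then $w\ge2$,
$w\sim w_n$, and $w-a_n$ is positive and bounded away from zero for large $n$.
By (A1) and (A2), $\kappa=O(w^2/(dp))\le d^{-c}$ for some $c>0$. Since
$np^w/\log d=p^{w-a_n}\to0$, we obtain $\zeta\to0$.

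For Theorem~\ref{thm:adaptive}, let $N=\lfloor Bp^{1-w}/w\rfloor$. This tends to
infinity, because $p^{1-w}/w\ge1/(2p)$. By Proposition~\ref{prop:influence}, we
always have $I^{(2)}(F)=I(F)\le B$, and so $F\in\cF_{K,B}$. Moreover
$\nu\sim pB/w_n\to0$ and $q\sim\nu$. Proposition~\ref{prop:bayes} gives
$R_n^*(\cF_{K,B})\ge(1-o(1))pB/w_n$.

For Theorem~\ref{thm:main}, as in Section~\ref{ssec:final}, it remains to treat
$pK/w_n\to y\in(0,\infty]$. Fix $\nu_0\in(0,\log2)$ with $\nu_0e^{-\nu_0}<y$, and
let $N=\lfloor\nu_0p^{-w}\rfloor$. Then $\nu\to\nu_0$ and $1-q\to e^{-\nu_0}$. By
Proposition~\ref{prop:influence}, $F\in\cF_K$ with probability tending to one.
The loss of an estimator with values in $[0,1]$ is at most $1$, so
\[
 R_n^*(\cF_K)\ge q(1-q)-3\nu\zeta-\mathbb P(F\notin\cF_K)
 \longrightarrow\Psi(\nu_0e^{-\nu_0}).
\]
Let $\nu_0e^{-\nu_0}$ increase to $\min\{y,(\log2)/2\}$.\qed

\section{Discussion}\label{sec:discussion}

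\step{The role of the assumptions.}
In both upper bounds, each order of interaction costs a factor $1/p$, multiplied
by factors that are polylogarithmic in $n$ (and in $d$, in
Proposition~\ref{prop:class}). Our assumptions make these extra factors
negligible. They are not negligible for the uniform design.

For $p=1/2$ the same estimates still give some information. Fix $K\ge1$, and let
$n\le d\le\exp(n^{1-c})$ for a fixed $c\in(0,1)$. Using~\eqref{eq:risk} with
$w=\lfloor L/\log2\rfloor$, and Section~\ref{sec:lower} with
$w=\lceil\log_2n\rceil$, we get
\[
 (1-o(1))\,\frac{K}{2\log_2n}\le R_n^*(\cF_K)
 \le C_{\sigma,c}\,\frac{K\log\log n}{\log n}.
\]
The upper bound is of the order suggested by \citet{kklms}, and is smaller than
the rate $K/\sqrt{\log n}$ conjectured by \citet{biau-a}. The lower bound is what
the formula of Theorem~\ref{thm:main} would predict.

\begin{openproblem}
Does the formula of Theorem~\ref{thm:main} hold without \textup{(A1)} whenever
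$p\to0$? For the uniform design and fixed $K$, is the risk asymptotic to
$K/(2\log_2n)$ when $d=n$?
\end{openproblem}

\step{The steps of the staircase.}
Assumption (A3) excludes sample sizes near $p^{-w}\log d$ for a fixed integer
$w$, where conjunctions of width $w$ become detectable. We have not determined
the risk in these windows.

\step{Computational cost.}
The results are information-theoretic. Procedure~\ref{proc:threshold} examines at
most $(d+1)^{a_n}$ coefficients, so it runs in polynomial time when $a<\infty$.
The estimator that attains the nonlinear part of $\Psi$ uses an exhaustive
search, and we do not know an efficient substitute.

\end{document}
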